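# A Short Proof for Nearest Neighbor Search in Growth-restricted Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karger and Ruhl showed that a point set with constant expansion rate can be maintained under insertions and deletions so that nearest neighbor queries take logarithmic time. We give a short, self-contained proof of their theorem. It uses a tree with one node per point and a single recursive search routine. Every update adds or removes one leaf, and every time bound comes from one harmonic sum.

The proof needs neither probability nor amortization, and it gives a stronger statement than the original. The structure is deterministic, uses linear space, and performs nearest neighbor queries and updates in $O(\log n)$ worst-case time.

## 1. INTRODUCTION

Let $(M,d)$ be a metric space and $S\subseteq M$ a set of $n$ points. We want to store $S$, subject to insertions and deletions, and answer two kinds of queries about a point $q\in M$:

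(i) Nearest Neighbor: find a point of $S$ at minimum distance from $q$.

(ii) Range Query: list the points of $S$ within a given distance $R\ge 0$ of $q$.

A point of $M$ occupies constant space, and evaluating a distance takes constant time. Karger and Ruhl [9] identified a growth condition under which both queries can be answered quickly. Write $B_p(r)=\{s\in S \mid d(p,s)\le r\}$.

**Definition 1 (Expansion [9])**
*Let $\rho\ge1$ be an integer and $c\ge 1$. The set $S$ has $(\rho,c)$-expansion if $|B_p(2r)|\le c\,|B_p(r)|$ for every $p\in M$ and $r>0$ with $|B_p(r)|\ge\rho$.*

We make the usual assumption that distances are distinct [9, 4], including distances to query points, as in [4].¹ If $n\ge\rho$, a ball with fewer than $\rho$ points can then be enlarged until it has exactly $\rho$. So in all cases $|B_p(2r)|\le c\max(\rho,|B_p(r)|)$, and by induction

$$|B_p(2^j r)|\le c^j\max(\rho,|B_p(r)|)\qquad\text{for all } p\in M,\ r\ge0,\ j=0,1,2,\dots \tag{1}$$

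We use only (1), so ties are harmless whenever it holds.

¹ Some restriction on ties is necessary. Take $n$ points spaced roughly one unit apart on a line. Let $q$ be at distance $n-\frac12$ from one of them and at distance $n$ from the others. Definition 1 holds with $\rho=2$ and $c=O(1)$, yet finding the exceptional point takes $\Omega(n)$ distance evaluations.

**Our result.** The main theorem of [9] concerns $\rho=O(\log n)$ and constant $c$. It gives a randomized structure of size $O(n\log n)$, built in time $O(n\log n)$. With high probability, nearest neighbor queries take time $O(\log n)$ and range queries with $k$ answers take time $O(\log n+k)$. Updates take expected amortized time $O(\log n\log\log n)$. The dependence on $c$ is polynomial, and the answers are correct in every metric. All of this is contained in the following theorem.

**Theorem 2**
*There is a deterministic data structure of size $O(n)$ that supports insertions, deletions, nearest neighbor queries and range queries, with exact answers, in any metric space. If the set $S$ stored at the start of an operation satisfies (1), then with*
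$$L=c^9(\rho+\log n),$$
*a nearest neighbor query, insertion or deletion takes time $O(L)$, and a range query with $k$ answers takes time $O(L+c^3k)$. The structure for such a set can be built in time $O(nL)$.*

The algorithms do not need to know $c$ or $\rho$. Nothing is assumed about the ratio of the largest to the smallest distance, or about the sets stored at earlier times.

**Related Work.** The proof in [9] follows a random walk through a *metric skip list*. Updates require two further families of lists and a separate accounting for each kind of change. Ding, Garg, Gu and Sun [4] recently refined the analysis of construction and search for this structure under hypothesis (1), again using random walks. Hildrum, Kubiatowicz and Rao [8] gave a simpler randomized structure of linear size.

Deterministic solutions began with the navigating nets of Krauthgamer and Lee [11], whose bounds for low expansion are only sketched. Beygelzimer, Kakade and Langford [1] introduced cover trees and stated logarithmic query and update times for $\rho=1$. Their analysis has gaps, first noticed by Curtin and documented in [5]. Cole and Gottlieb [3] obtain logarithmic updates and approximate queries when the doubling constant is bounded. That condition does not follow from (1) when $\rho=\Theta(\log n)$.

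The closest earlier work is the compressed cover tree of Elkin and Kurlin [6], which repairs the construction and search bounds of [1]. Our tree is essentially theirs with unrounded scales, and our insertion rule is a variant of theirs. Sorting children by scale, finishing a query inside a ball of approximately the right radius, and analyzing a partly built tree through the final set all have counterparts there. The disjoint-balls argument of Section 2 also underlies the packing and growth lemmas of [1, 6].

The proof in [6] sweeps through the tree level by level. It bounds the work per level by packing, and then counts the levels visited by each algorithm through a growth argument. We replace these steps by a single count that does not depend on the order of the search. The count also covers deletions and $\rho>1$, which the theorems of [6] do not. (Treating $(\rho,c)$-expansion as $(1,c\rho)$-expansion would lose a power of $\log n$.)

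Two other devices are borrowed. Filling a vacated node from a leaf below it is familiar from digital search trees [10], and the ghost hyperplanes of Navarro and Uribe-Paredes [12] are a related technique for metric trees. Weighting points by inverse rank appears in work on small-world routing [7].

**Outline.** Section 2 proves the one geometric lemma we need. Section 3 describes the tree and the queries, and Section 4 the updates and the construction. The appendix recovers the auxiliary result of [9] on finding the $k$ closest points.

## 2. A CONSEQUENCE OF LOW EXPANSION

Let $S$ satisfy (1), and fix $q\in M$. Sort $S$ by distance from $q$, breaking any ties arbitrarily. The $j$-th point has *rank* $j$ and *weight* $1/j$, so the total weight is $H_n\le 1+\ln n$. For $r>0$, let $W(r)$ be the weight of the *shell*

$$\{s\in S\mid r/8\le d(q,s)\le 17r\}.$$

Since $8\cdot17<2^8$, a point lies in the shell for at most eight of the values $r=2^i$. Hence

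$$\sum_{i\in\mathbb Z}W(2^i)\le 8H_n. \tag{2}$$

The next lemma says that a shell can pay for all but one of the points of a separated set at its scale.

**Lemma 3 (Shell Lemma)**
*Suppose $|B_q(17r)|>c^9\rho$. Let $Y\subseteq M$ be a finite set of points that are within distance $16r$ of $q$ and pairwise at least $r/2$ apart. Then $|Y|-1\le c^9\,W(r)$.*

**Proof:** At most one point of $Y$ is at distance less than $r/4$ from $q$. The balls $B_y(r/8)$ around the other points $y\in Y$ are disjoint and lie in the shell. It suffices to show that each has weight at least $c^{-9}$.

Let $b=|B_q(17r)|$. Since $B_q(17r)\subseteq B_y(64r)$, inequality (1) gives
$$b\le c^9\max(\rho,|B_y(r/8)|).$$
As $b>c^9\rho$, the ball $B_y(r/8)$ has at least $b/c^9$ points. Each lies in $B_q(17r)$, and so has weight at least $1/b$. □

## 3. HALVING TREES

Each node $v$ of our tree holds two points. Its *item* $p_v$ is a point of the stored set, and every stored point is the item of exactly one node. Its *anchor* $a_v\in M$ is the item that $v$ held when it was created. The two differ only as a result of deletions.

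If $v$ has parent $u$, the *length* of $v$ is $\ell_v=d(a_v,a_u)$. The root has length $\infty$. The *region* of $v$ is
$$D_v=\{x\in M\mid d(x,a_v)\le \ell_v\}.$$

**Definition 4**
*Such a tree is a* halving tree *if it has the following properties.*

- *Halving: $\ell_v\le \ell_u/2$ whenever $v$ is a child of $u$.*
- *Separation: $d(a_v,a_w)\ge\frac12\min(\ell_v,\ell_w)$ for all nodes $v\ne w$.*
- *Containment: $p_v\in D_v$ for every node $v$.*

### 3.1 Representation and space

The children of each node are kept in a list, in order of non-increasing length. A node $v$ has a pointer $\mathrm{first}(v)$ to its first child and a pointer $\mathrm{next}(v)$ to its next sibling. We also store the reverse of each pointer, so that a leaf can be unlinked in constant time. The total space is $O(n)$.

The first and next pointers form a binary tree on the nodes. Let $T_v$ be the set of nodes reachable from $v$ along them. It consists of $v$, the later siblings of $v$, and all their descendants. The words parent, child, descendant and leaf always refer to the halving tree itself.

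**Lemma 5 (Nesting Lemma)**
*(a) If $w$ is a descendant of $v$, then $D_w\subseteq D_v$.*
*(b) If $w\in T_v$ and $x\in D_w$, then $d(x,p_v)\le4\ell_v$.*

**Proof:** If $z$ is a child of $u$ and $x\in D_z$, then
$$d(x,a_u)\le 2\ell_z\le\ell_u. \tag{3}$$
Thus $D_z\subseteq D_u$, and (a) follows by induction.

Part (b) is trivial if $v$ is the root. Otherwise let $u$ be the parent of $v$. By (a), $x\in D_z$ for some child $z$ of $u$ with $\ell_z\le\ell_v$. Also $p_v\in D_v$. By (3), both $x$ and $p_v$ are within $2\ell_v$ of $a_u$. □

### 3.2 The SEARCH-operation

Given $q\in M$ and $R\ge0$, call a node $v$ *open* if
$$d(q,p_v)\le R+5\ell_v,$$
and *closed* otherwise. The operation SEARCH$(q,R)$ calls the following routine on the root.

> VISIT($v$)
> **if** $v\ne$ nil **then**
> &emsp;add $v$ to the list of visited nodes
> &emsp;**if** $v$ is open **then** VISIT(first($v$)); VISIT(next($v$))

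Its correctness does not depend on expansion.

**Lemma 6**
*Let $w$ be a node that SEARCH$(q,R)$ does not visit, and let $x\in D_w$. Then $d(q,x)>R$, and some visited node $v$ has $d(q,p_v)\le5\,d(q,x)$.*

**Proof:** Let $v$ be the last visited node on the pointer path from the root to $w$. Then $v$ is closed and $w\in T_v$. By Lemma 5(b),
$$d(q,x)\ge d(q,p_v)-4\ell_v>R+\ell_v.$$
This gives the first claim. It also gives $d(q,p_v)\le d(q,x)+4\ell_v\le 5\,d(q,x)$. □

### 3.3 Running time analysis for SEARCH

We count all open nodes, whether or not the search reaches them. For the sake of the construction in Section 4.3, we allow the tree to hold only part of $S$.

**Lemma 7 (Counting Lemma)**
*Let $S$ satisfy (1), and consider a halving tree whose items belong to $S$. For any $q$ and $R$, the number of open nodes and the running time of SEARCH$(q,R)$ are both $O(L+c^3|B_q(R)|)$. In particular, both are $O(L)$ when $R=0$.*

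**Proof:** Each open node causes at most two calls of VISIT, so it suffices to count open nodes. We set the root aside. An open node with $\ell_v\le R$ has its item in $B_q(6R)$. By (1), there are at most $c^3\max(\rho,|B_q(R)|)$ of these.

Divide the remaining open nodes into classes $V_r$, for $r=2^i$ and $i\in\mathbb Z$, according to $r\le\ell_v<2r$. Let $v\in V_r$. Since $R<\ell_v$, the item of $v$ is within $6\ell_v$ of $q$, its anchor is within $7\ell_v$, and its parent's anchor is within $8\ell_v$. All three distances are less than $16r$.

If $|B_q(17r)|\le c^9\rho$, then the items of $V_r$ have rank at most $c^9\rho$. All such classes together therefore contain at most $c^9\rho$ nodes.

Now take any other nonempty class $V_r$, and let $u$ be the parent of one of its nodes. By halving, $\ell_u\ge2r$, so $u\notin V_r$. By separation, the anchors of $V_r\cup\{u\}$ are $|V_r|+1$ points that are pairwise at least $r/2$ apart. The Shell Lemma gives $|V_r|\le c^9W(r)$. By (2), these classes together contain at most $8c^9H_n$ nodes. □

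**Corollary 8**
*In such a tree, every path along first and next pointers has $O(L)$ nodes.*

**Proof:** If the path ends at $w$, then $w\in T_v$ for each node $v$ on it. By Lemma 5(b), all these nodes are open for $q=p_w$ and $R=0$. □

### 3.4 Range queries

To answer a range query, run SEARCH$(q,R)$ and report the visited items within distance $R$ of $q$. Lemma 6 with $x=p_w$ shows that none is missed. By Lemma 7, a query with $k$ answers takes time $O(L+c^3k)$.

### 3.5 The FIND-operation

A nearest neighbor query consists of two searches.

> FIND($q$)
> run SEARCH$(q,0)$
> **let** $R$ be the least distance from $q$ to a visited item
> **output** the closest point returned by the range query $(q,R)$

Since $R$ is the distance to a stored point, the output is a nearest neighbor.

For the running time, let $\delta$ be the distance from $q$ to its nearest neighbor. Either the first search visits that neighbor's node or Lemma 6 applies to it. In both cases $R\le5\delta$. If $R>0$, then $B_q(R/8)$ is empty, and (1) gives $|B_q(R)|\le c^3\rho$. The same bound is trivial if $R=0$. By Lemma 7, the two searches take time $O(L+c^6\rho)=O(L)$.

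## 4. DYNAMIC MAINTENANCE

An update adds or removes a single leaf. It never changes the anchor, parent or length of any other node.

### 4.1 The INSERT-operation

The first point inserted into an empty tree becomes the anchor and item of the root. Any other new point $q$ is attached by the shortest edge that the halving property allows. Call a node $u$ *eligible* if $d(q,a_u)\le\ell_u/2$. The root is always eligible.

> INSERT($q$)
> run SEARCH$(q,0)$
> **let** $u$ be a visited eligible node minimizing $d(q,a_u)$
> add a leaf $v$ with $a_v=p_v=q$ to the sorted child list of $u$

Halving and containment hold by construction. To check separation, consider any old node $w$.

- If $w$ is not eligible, then $d(q,a_w)>\ell_w/2$.
- If $w$ is eligible, then $q\in D_w$, so Lemma 6 with $x=q$ shows that $w$ was visited. Hence $d(q,a_w)\ge d(q,a_u)=\ell_v$.

In both cases $d(a_v,a_w)\ge\frac12\min(\ell_v,\ell_w)$.

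The search takes time $O(L)$ by Lemma 7. So does the walk along the child list of $u$, by Corollary 8.

### 4.2 The DELETE-operation

> DELETE($q$)
> find the node $v$ with $p_v=q$ by the range query $(q,0)$
> follow first pointers from $v$ to a leaf $w$ (possibly $w=v$)
> **let** $p_v=p_w$, and remove $w$

Removing a leaf preserves halving and separation. Containment is preserved because $p_w\in D_w\subseteq D_v$, by Lemma 5(a). The time is $O(L)$ by Lemma 7 and Corollary 8.

A deleted point may survive as an anchor. The analysis already allows for this, since Definition 1, and hence the Shell Lemma, applies to balls centered anywhere in $M$.

### 4.3 Construction

Insert the points of $S$ in any order. The intermediate sets need not have low expansion. They are subsets of $S$, however, and that is all Lemma 7 and Corollary 8 require. Each insertion therefore takes time $O(L)$, for a total of $O(nL)$. This completes the proof of Theorem 2. □

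## 5. CONCLUSION

The theorem of Karger and Ruhl follows from one fact about separated trees with halving edge lengths: only $O(\log n)$ nodes can be close to a given point relative to their own length. This fact bounds the cost of searching, the depth of the tree and the length of its child lists.

Two questions remain. Metric skip lists also have a natural distributed implementation, whereas every operation on a halving tree passes through the root. Is there an equally simple structure that spreads the load? Also, our proof uses expansion around query points, stored points and the deleted points that survive as anchors. Can the last of these uses be avoided without complicating DELETE?

## APPENDIX

### Finding the k closest points

Karger and Ruhl also report the $k$ points closest to $q$ in time $O(\log n+k)$ [9, Lemma 11]. Theorem 2 does not need this, but it follows from the same two searches as FIND. We use subtree counts, as in [6], and the fact that the $j$-th smallest of $m$ numbers can be found in worst-case time $O(m)$ [2].

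Store $|T_v|$ at every node $v$. When a leaf is added or removed, these counts change only along the pointer path from the root to that leaf. By Corollary 8, updates still take time $O(L)$.

**Lemma 9**
*If $S$ satisfies (1) and $1\le k\le n$, the $k$ points closest to $q$ can be found in time $O(L+c^7k)$.*

**Proof:** Run SEARCH$(q,0)$. It partitions the nodes into $O(L)$ groups of known sizes: a group $\{v\}$ for each visited open node $v$, and a group $T_v$ for each visited closed node $v$. Give every item in the group of $v$ the estimate $e=d(q,p_v)$. If $v$ is open, the estimate is exact. If $v$ is closed, then $\ell_v<e/5$, so by Lemma 5(b) the true distance lies between $e/5$ and $2e$.

Let $e_k$ be the $k$-th smallest estimate, counted with multiplicity. To find it, split the groups at their median estimate, sum the sizes on each side, and recurse into the appropriate half. This takes time $O(L)$.

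The $k$-th smallest true distance $\delta_k$ satisfies $e_k/5\le\delta_k\le2e_k$. So $R=2e_k$ satisfies $\delta_k\le R\le10\delta_k$. If $R>0$, then $|B_q(R/16)|<k$, and (1) gives $|B_q(R)|\le c^4\max(\rho,k)$. This bound also holds if $R=0$. The range query $(q,R)$ therefore takes time $O(L+c^7k)$, and a final selection extracts the $k$ closest points from its output. □
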